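# Chaos at Finite Size in Message Passing for Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memory-free message passing for the TAP equations of restricted Boltzmann machines with bi-rotation invariant couplings. We use the version in which the Onsager coefficient and the normalization are evaluated on the current iterate. Dynamical mean-field theory, which sends the number $N$ of spins to infinity first, yields a stability parameter $\mu$. We keep $N$ fixed and send time to infinity. Under regularity and non-degeneracy assumptions on the singular values, we prove that for every $\mu>1$ the algorithm has, with probability tending to one as $N$ grows, a compact invariant set on which it is chaotic. The topological entropy of this set lies between $N/\mathrm{polylog}\,N$ and $O(N)$. Its largest $N/\mathrm{polylog}\,N$ Lyapunov exponents all equal $\frac12\log\mu+o(1)$, and on it the fields keep their mean-field Gaussian law for all times. For $\mu<1$ the orbits with the corresponding statistics carry no entropy. We do not prove that the chaotic set is an attractor.

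## 1. Introduction

Message-passing algorithms are among the few large, randomly coupled nonlinear systems whose dynamics can be calculated. For approximate message passing (AMP) and its relatives for rotation invariant matrices, mean-field theory gives the statistics of any fixed number of iterates as $N\to\infty$ [2–7]. Çakmak and Opper [1] carried out this programme for the Thouless–Anderson–Palmer (TAP) equations of restricted Boltzmann machines (RBMs). They found that a single number $\mu$, of de Almeida–Thouless type, decides whether the distance between iterates decays.

The behaviour beyond such an instability is usually called chaotic. In the large system limit, part of each iterate is redrawn at every step [9], and irregular TAP iterations have been observed numerically [10]. As noted in [8], the algorithm resembles a random recurrent network. For such networks, mean-field calculations predict a positive Lyapunov exponent [11, 12], and simulations indicate an entropy proportional to $N$ [13].

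Entropy and Lyapunov exponents, however, are defined by $t\to\infty$ for one finite system. A theory valid for a bounded time cannot distinguish chaos from a long transient. Existing mathematical results concern bounded times [9, 14], the expected number of equilibria [15], fewer than $N$ iterations [16], or convergence in stable regimes [17]. The obstacle is that an orbit uses up the randomness of the couplings after about $N$ steps.

In this paper we overcome this obstacle for the self-normalized form of the algorithm of [1], under assumptions (A1)–(A3) below. Throughout the phase $\mu>1$ we construct an invariant set whose entropy is extensive up to a polylogarithmic factor, and we compute its leading Lyapunov exponents. The dynamics is deterministic, with no added noise. We are not aware of an earlier proof of positive entropy at fixed size throughout the unstable phase of such a model.

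Section 2 defines the model and Section 3 the algorithm. Section 4 states the result, and Section 5 explains the method. Section 6 contains a summary and open questions. All proofs are in the appendices.

## 2. Restricted Boltzmann machines with bi-rotation invariant couplings

The model has two layers of spins $s_k\in\{\pm1\}^{N_k}$, with $N=N_1+N_2$ and Gibbs weight
$$\exp\Big(s_1^\top Ws_2+h_1\sum_i s_{1i}+h_2\sum_j s_{2j}\Big),\qquad W=O_1\Sigma O_2^\top .$$
The matrices $O_1,O_2$ are independent and Haar orthogonal. The rectangular diagonal matrix $\Sigma$ is deterministic; an independent random $\Sigma$ is treated by conditioning.

### 2.1 Notation

For $x=(x_1,x_2)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$, let $\langle x\rangle\in\mathbb R^2$ be the pair of layer averages. Functions and products act entrywise, and $\langle x,y\rangle=\langle xy\rangle$. A pair such as $q=(q_1,q_2)$ acts layer by layer, and $|q|=|q_1|+|q_2|$. The variable $Z$ is standard normal, and $\phi^{[\sigma]}(x)=\mathbb E\phi(x+\sqrt\sigma Z)$. Positive constants $C,c$ depend only on the model.

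### 2.2 TAP equations and order parameters

Given pairs $\chi,q,\psi$ independent of $N$, the TAP equations of [1] read $\gamma=Af(\gamma)$, where
$$f_k(x)=\frac{\tanh(h_k+x)}{\chi_k}-x,\qquad A=\begin{pmatrix}\psi_1I&-\chi_2W\\-\chi_1W^\top&\psi_2I\end{pmatrix}^{-1}-I .$$
We have $A=QaQ^\top$, where $Q=O_1\oplus O_2$ and $a$ is given by the same formula with $\Sigma$ in place of $W$. We assume the following, for a fixed $2\times2$ matrix $\Theta$.

* **(A1)** $N_k\ge cN$ and $\|a\|\le C$. Moreover $N_k^{-1}\operatorname{tr}a_{kk}=O(N^{-c})$ and $N_k^{-1}\operatorname{tr}a_{kl}a_{kl}^\top=\Theta_{kl}+O(N^{-c})$.
* **(A2)** $q_k>0$, $\chi_k=\mathbb E\tanh'(h_k+\sqrt{q_k}Z)$ and $q=\Theta p$, where $p_k=\mathbb Ef_k(\sqrt{q_k}Z)^2$.
* **(A3)** $\Theta_{12},\Theta_{21}>0$ and $\Theta_{11}+\Theta_{22}>0$.

Conditions (A1) and (A2) are the replica-symmetric equations of [1], where $q$ is written $\hat q$, together with a bounded resolvent and a polynomial convergence rate. Condition (A3) says that $\Theta$ is primitive. It excludes, for instance, multiples of a square orthogonal matrix.

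Let $g_k(x)=\mathbb Ef_k(X)f_k(X')$ for centred Gaussians $X,X'$ with variances $q_k$ and covariance $x$. The stability parameter, called $\mu_\gamma$ in [1], is
$$\mu=\text{spectral radius of }\operatorname{diag}(g'(q))\,\Theta .$$
For independent Gaussian couplings of variance $\beta/N_1$, with $N_2=N_1/2$ and $h=(2,1)$, reference [1] locates $\mu=1$ at $\beta\approx7.9$. For $h=0$, every solution of (A2) has $\mu\ge3$, because $g_k$ then contains only powers of degree at least three.

## 3. The iterative algorithm

Fix a smooth positive function $\varkappa$ on $[0,\infty)$ with $\varkappa(x)=x^{-1/2}$ for $x\ge1/2$. Put
$$\Phi(\gamma)=n\,y,\qquad y=f(\gamma)-\langle f'(\gamma)\rangle\gamma,\qquad n=\varkappa(\langle y,y\rangle/p).$$
We study the iteration
$$\gamma(t)=Aw(t),\qquad w(t+1)=\Phi(\gamma(t))=:F(w(t)). \tag{1}$$
The map $F$ is smooth and has bounded range. We regard it as a self-map of a closed ball containing this range in its interior.

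The algorithm of [1] replaces $\langle f'(\gamma)\rangle$ and $n$ by their mean-field values $0$ and $1$, so the two algorithms have the same mean-field equations. Evaluating the Onsager coefficient on the current iterate is customary in orthogonal and vector AMP [4, 5]. Our proof uses both corrections, and the theorem concerns (1) only.

### 3.1 The frozen field

Let $\bar q_0=0$, $\bar q_{j+1}=\Theta g(\bar q_j)$ and $\bar q=\lim\bar q_j$. This limit is the mean-field overlap between distinct late iterates. We shall see that $\bar q=q$ if $\mu<1$, and that $\bar q_k<q_k$ in both layers if $\mu>1$.

The component shared by these iterates is constructed as follows:
$$\bar w_0=0,\qquad \bar w_{j+1}=f^{[q-\bar q_j]}(A\bar w_j),\qquad w_*=\bar w_J,\qquad\bar\gamma=Aw_* . \tag{2}$$
Here $J=\lfloor c_0\log N\rfloor$ with a sufficiently small constant $c_0$. We measure the deviation of a field from the mean-field statistics by
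$$\operatorname{err}(\gamma)=\sum_k\mathcal W_2\big(\operatorname{emp}(\gamma_k),\mathcal N(0,q_k)\big)+|\langle\gamma,\bar\gamma\rangle-\bar q| ,$$
where $\operatorname{emp}$ is the empirical law of the entries and $\mathcal W_2$ is the Wasserstein distance. Let $\mathcal R$ be the compact, forward invariant set of starting points for which $\operatorname{err}(\gamma(t))\le1/\log N$ for every $t\ge0$.

## 4. Long-time dynamics at finite size

Write $h_{\rm top}$ for topological entropy and $\mathsf s_j$ for the $j$th largest singular value. Put $n_*=N/(\log N)^{3000}$. The exponent has not been optimized.

**Theorem.** *Assume (A1)–(A3). The following statements about (1) hold with probability tending to one as $N\to\infty$.*

*(a) If $\mu>1$, there is a compact set $\mathcal K\subset\mathcal R$ with $F(\mathcal K)\subset\mathcal K$ and*
$$n_*\le h_{\rm top}(F|_{\mathcal K})\le CN .$$
*For every $w\in\mathcal K$ and $1\le j\le n_*$,*
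$$\limsup_{t\to\infty}\Big|\frac1t\log\mathsf s_j(DF^t(w))-\frac12\log\mu\Big|\le\frac1{\log N}.$$
*Along each orbit in $\mathcal K$, $|\langle\gamma(t+1),\gamma(t)\rangle-\bar q|\le1/\log N$ for all $t$.*

*(b) If $\mu<1$, then $\mathcal R$ is nonempty and all its orbits converge, uniformly and exponentially fast, to one fixed point. In particular $h_{\rm top}(F|_{\mathcal R})=0$.*

Part (a) is the main result. Part (b) is a by-product of the proof and shows that the threshold is sharp for $\mathcal R$. The orbits in $\mathcal K$ never come near a fixed point, since consecutive fields remain at squared distance $2(q-\bar q)+o(1)$.

## 5. The renewal analysis

We follow a small unstable disc of dimension $d=N/\mathrm{polylog}\,N$. After a long time the disc may depend on the couplings in an arbitrary way. It is nearly flat, however, so about $Nd$ numbers describe it.

A union bound over these descriptions shows that the dependence is confined to a subspace $V$ of dimension $o(N)$. Outside $V$, the couplings respond to orbits from the disc as if they had been resampled. The curvature of $\tanh$ prevents most of these orbits from staying close to $V$.

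A small component outside $V$ then grows by a factor $\sqrt\mu$ per step, until it makes up the whole fluctuating part of the field. Because the dynamics has no memory terms, the rest of the field obeys a closed recursion, which contracts to $\bar\gamma$. The mean-field statistics are thus restored with better accuracy than was assumed, and the argument can be repeated forever.

Several ingredients have precedents. Conditioning on past products comes from [2, 5, 6]. Unstable discs serve as a source of randomness in the method of standard pairs [18]. The construction of $V$ resembles presampling for random oracles [19]. Lemma 3 uses a triangular decomposition in the spirit of Haagerup's inequality [20], and the final survival estimate is of the kind used for Cantor sets in [21].

## 6. Summary and outlook

Under (A1)–(A3), the condition $\mu>1$ produces high-dimensional chaos in algorithm (1) on a single large instance. The mean-field field distribution holds for infinite time on a set of nearly extensive entropy.

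Several questions remain. We have not removed the logarithmic loss or treated $\mu=1$. We make no claim about the infinite-time fate of a Lebesgue-typical starting point. Finally, the algorithm with precomputed coefficients would require a separate stability analysis of its macroscopic variables.

## Appendix A. Exploring the Haar matrices

We abbreviate "with probability tending to one" by w.h.p. We use the scalar product $(x,y)=\sum_k\chi_kN_k\langle x,y\rangle_k/N$, for which $A$ is self-adjoint, and its norm $\|\cdot\|$. On bounded sets, $\|DF\|\le C$ and $\|D^2F\|\le C\sqrt N$.

Let $\omega$ be a positive left Perron vector of $\operatorname{diag}(g'(q))\Theta$, and put $\|x\|_\omega^2=\omega\cdot\langle x,x\rangle$. Set
$$\lambda=\sqrt\mu,\quad\ell=\lceil\log^2N\rceil,\quad K=\ell^4,\quad T=\ell^7,\quad M=T^8,\quad\epsilon=T^{-50},\quad d=\lfloor NT^{-210}\rfloor,\quad\rho=\lambda^{-\ell}.$$
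For $\mu>1$, the number $\rho$ is smaller than every negative power of $N$.

A *query* asks for $Qx$ or $Q^\top x$, where $x$ is supported on one layer and is determined by earlier answers. The *explored space* $U$ is spanned by the arguments of $Q^\top$ and the values of $Q$. To *record* $x$ means to query $Q^\top$ on both layers of $x$. To *compute* $Ax$ means to record $x$ and then query $Q$ on both layers of $aQ^\top x$.

Given the answers, $Q$ is Haar distributed between the unexplored spaces of each layer [5, 6]. A nonredundant query therefore reveals an *innovation*, the image of the normalized unexplored part of its argument. We realize it as $P^\perp\Gamma/\|P^\perp\Gamma\|$. Here $\Gamma$ is a new standard Gaussian vector on the layer, and $P^\perp$ projects onto the unexplored space.

We use Gaussian concentration and the Bernstein and Hanson–Wright inequalities [23]. In particular, let $y$ have independent centred entries of sub-Gaussian norm at most $L$, and let $U$ be fixed with $\dim U\le c\epsilon^2N$. A net of $U$ gives
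$$\mathbb P(\|P_Uy\|>L\epsilon)\le e^{-c\epsilon^2N}. \tag{3}$$

Let $G\subset U$ be the span of the innovations produced by queries of $Q$.

**Lemma 1.** *Let $N^{-c}\le\eta\le1$. An exploration with at most $\ell^2$ queries has the following properties with probability at least $1-e^{-c\eta^2N}$.*

*(a) In each layer, the joint empirical law of any three vectors in the unit ball of $G$ is within $\mathcal W_2$ distance $\eta$ of the centred Gaussian law with the same Gram matrix.*

*(b) If $\|x\|,\|x'\|\le1$ and $Ax,Ax'$ have been computed, then*
$$\operatorname{dist}(Ax,G)+|\langle Ax,Ax'\rangle-\Theta\langle x,x'\rangle|\le C(\eta+\|P_Gx\|+\|P_Gx'\|).$$

*Proof.* Let $\hat G=Q^\top(U\ominus G)$, the span of the innovations of $Q^\top$. The parts removed from the vectors $\Gamma$ have total squared norm at most $C/N$ times a chi-square variable with $\ell^4$ degrees of freedom. Up to an error $c\eta$, we may therefore treat $G$ and $\hat G$ as subspaces of spans of independent Gaussian vectors.

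For fixed linear combinations of these vectors, (a) follows from concentration, since the Wasserstein distance is Lipschitz and has mean $O(N^{-c})$. For fixed combinations $y,y'$, Hanson–Wright and (A1) give
$$\langle y,ay'\rangle=O(\eta),\qquad\langle ay,ay'\rangle=\Theta\langle y,y'\rangle+O(\eta).\tag{4}$$
A net makes these estimates uniform.

For (b), note that $Q^\top x$ is within $\|P_Gx\|$ of $\hat G$. By (4), the vector $Ax\in U$ is then nearly orthogonal to $U\ominus G$ and has the stated scalar products. ∎

The queries made in (2), including the computation of $\bar\gamma$, form the *base exploration*. All later explorations extend it.

## Appendix B. Stability of the frozen field

In this appendix $\mu\ne1$, and $\bar\phi=\phi^{[q-\bar q]}$.

**Lemma 2.** *The matrix $\bar\Lambda=\operatorname{diag}(g'(\bar q))\Theta$ has spectral radius less than one. If $\mu<1$, then $\bar q=q$. If $\mu>1$, then $\bar q_k<q_k$, and the iterates of $\Theta g$ converge to $\bar q$ uniformly on compact subsets of $[0,q]\setminus\{q\}$.*

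*W.h.p., up to errors $N^{-c}$, the vector $\bar\gamma$ lies in $G$, has empirical law $\mathcal N(0,\bar q)$, and satisfies $w_*=\bar f(\bar\gamma)$.*

*Proof.* By the Hermite expansion, $g_k$ is a nonlinear power series with nonnegative coefficients. After rescaling by $q$, the map $\Theta g$ is thus the generating function of a primitive two-type branching process with Perron root $\mu$. The assertions on $\bar q$ and pointwise convergence are the extinction theorem [22, Section II.7].

For $\mu>1$, strict convexity gives $\Theta g'(\bar q)(q-\bar q)<q-\bar q$ in both components. This bounds the spectral radius. Hence $\bar q$ is locally attracting, and compactness gives uniform convergence.

Apply Lemma 1 to (2) with $\eta=N^{-c}$. Inductively, $\bar w_j$ is nearly orthogonal to $G$ and $A\bar w_j$ nearly lies in $G$. Moreover $\langle A\bar w_i,A\bar w_j\rangle$ is near $\bar q_{\min(i,j)}$. The orthogonality at the next step follows from Gaussian integration by parts and $\mathbb Ef'(\sqrt qZ)=0$.

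The errors grow by at most a constant factor per step, so they are at most $C^J\eta\le\sqrt\eta$ for small $c_0$. Since $\bar q_j\to\bar q$ geometrically, the remaining assertions follow. ∎

For a vector $\delta$, put $\dot r=A\delta$ and $\dot\sigma=-2\Theta\langle w_*,\delta\rangle$. For a function $\phi$, put $\partial\phi=\bar\phi'(\bar\gamma)\dot r+\frac12\dot\sigma\bar\phi''(\bar\gamma)$. Define the linear operator
$$\mathcal M\delta=\partial f-\langle\partial(f')\rangle\bar\gamma-\frac{\langle\partial(f^2)\rangle}{2p}\bar f(\bar\gamma).\tag{5}$$

**Lemma 3.** *For every $L$ there are $\kappa>0$, $\theta<1$ and $C$ such that the following holds w.h.p. Suppose that*
$$\delta_{t+1}=\mathcal M\delta_t+\nu_t+e_t,$$
*where $\nu_t$ is supported on a set $S_t$ with $|S_t|\le\kappa N$, and $\|\nu_t\|\le L\|1_{S_t}A\delta_t\|$. Then*
$$\|\delta_t\|\le C\theta^t\|\delta_0\|+C\sum_{s<t}\theta^{t-s}\|e_s\| .$$

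*Proof.* The sign $\approx$ denotes errors that vanish as $N\to\infty$ and then $\eta\to0$ in Lemma 1, for a fixed number of operations. The exploration records every vector used below and computes its image under $A$. Later queries do not change the $G$-component of a recorded vector.

*Triangular structure.* For $\zeta\in G$, let $\mathcal L\zeta=\bar f'(\bar\gamma)\zeta-\langle\bar\gamma,\zeta\rangle\bar f''(\bar\gamma)$. Lemma 1(a) and Gaussian integration by parts give $P_Gw_*\approx0$, $P_G\mathcal L\zeta\approx0$, and
$$\langle w_*,\mathcal L\zeta\rangle\approx g'(\bar q)\langle\bar\gamma,\zeta\rangle,\qquad\langle\mathcal L\zeta,\mathcal L\zeta\rangle\approx g'(\bar q)\langle\zeta,\zeta\rangle+g''(\bar q)\langle\bar\gamma,\zeta\rangle^2 .$$

Suppose $P_G\delta\approx0$. Then $A\delta\approx\zeta$ for some $\zeta\in G$, and $\dot\sigma\approx-2\langle\bar\gamma,\zeta\rangle$. Both averages in (5) vanish by integration by parts. Thus $\mathcal M\delta\approx\mathcal L\zeta$, which is again nearly orthogonal to $G$.

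The pairs $\alpha=\langle w_*,\delta\rangle$ and $\alpha'=\langle\delta,\delta\rangle$ evolve by
$$\alpha\mapsto\bar\Lambda\alpha,\qquad\alpha'\mapsto\bar\Lambda\alpha'+g''(\bar q)(\Theta\alpha)^2 .$$
Hence $\|\mathcal M^j\delta\|\le C\theta_0^j\|\delta\|$ up to vanishing errors, where $C$ and $\theta_0<1$ do not depend on $j$.

For $\zeta\in G$ and arbitrary $\delta$, the terms containing $\dot\sigma$ cancel in $\langle\zeta,\mathcal M\delta\rangle$, leaving $\langle\mathcal L\zeta,A\delta\rangle$. So $\mathcal M^*\zeta\approx A\mathcal L\zeta$. It follows that $\mathcal M^{*j}\zeta\approx A\mathcal M^{j-1}\mathcal L\zeta$ decays at the same rate.

Now let $\delta$ be any recorded unit vector, and let $\zeta_i=P_G\mathcal M^i\delta$. The identity $\|\zeta_i\|^2=(\mathcal M^{*i}\zeta_i,\delta)$ bounds $\|\zeta_i\|$ by $C\theta_0^i$. Furthermore
$$\mathcal M^j\delta\approx\zeta_j+\mathcal M^jP_G^\perp\delta+\sum_{i<j}\mathcal M^{j-1-i}P_G^\perp\mathcal M\zeta_i ,$$
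which has norm at most $C(j+1)\theta_0^j$. Fix $j$ so that this is below $1/8$.

*Operator norm.* For some coordinate vector $\mathbf e_i$, the vector $\delta=(\mathcal M^{*j}\mathcal M^j)^\ell\mathbf e_i$ satisfies $\|\mathcal M^j\delta\|\ge\frac12\|\mathcal M^j\|\|\delta\|$. Indeed, some coordinate direction has overlap at least $N^{-1/2}$ with the top singular vector. Computing $\delta$ takes $O(\ell)$ queries. A union bound over $i$ gives $\|\mathcal M^j\|\le1/2$ w.h.p. Therefore $\|\mathcal M^t\|\le C\theta_1^t$ for all $t$, with $\theta_1<1$.

*Sparse vectors.* Let $k_j=\sup\|1_SA\mathcal M^j1_{S'}\|$, the supremum being over $|S|,|S'|\le\kappa N$. By Lemma 1(a), unit vectors of $G$ are uniformly small on such sets when $\eta$ and $\kappa$ are small. A sparse vector $\delta$ is therefore nearly orthogonal to $G$. Then $A\mathcal M^j\delta$ nearly lies in $G$, so it is small on every $S$.

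The failure probability is $e^{-c\eta^2N}$. For small $\kappa$ this beats the cardinality of a net of the sparse unit vectors. Thus any fixed number of the $k_j$ can be made arbitrarily small, while $k_j\le C\theta_1^j$ for all $j$.

Choose $\theta\in(\theta_1,1)$ and then $\kappa$ so that $L\sum_jk_j\theta^{-j-1}\le1/2$. Duhamel's formula gives
$$\|\nu_t\|\le CL\Big(\theta_1^t\|\delta_0\|+\sum_{s<t}\theta_1^{t-s}\|e_s\|\Big)+L\sum_{s<t}k_{t-1-s}\|\nu_s\|.$$
By induction, the asserted bound holds for $\nu_t$. It then holds for $\delta_t$ by Duhamel's formula again. ∎

We call $\nu_t$ as in Lemma 3 a *sparse term for* $\delta_t$.

### B.1 The averaged map

Let $\xi$ have independent $\mathcal N(0,\sigma)$ entries. Put
$$\bar b=\mathbb E\langle f'(r+\xi)\rangle,\qquad y=f(r+\xi)-\bar b(r+\xi),\qquad X=\varkappa(\mathbb E\langle y,y\rangle/p)\,y. \tag{6}$$
Define $\bar\Phi(r,\sigma)=\mathbb EX$ and $\Psi(w)=\bar\Phi(Aw,\Theta(p-\langle w,w\rangle))$.

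Let $\mu>1$. Lemma 2 and differentiation give $\Psi(w_*)=w_*+O(N^{-c})$ and $D\Psi(w_*)=\mathcal M+O(N^{-c})$. More generally, for small $\|\delta\|$,
$$D\Psi(w_*+\delta)\delta'=\mathcal M\delta'+\nu+O\big((\|\delta\|^{1/2}+N^{-c})\|\delta'\|\big),\tag{7}$$
where $\nu$ is a sparse term for $\delta'$.

To see this, take $S=\{i:|(A\delta)_i|>\|\delta\|^{1/2}\}$, which has at most $C\|\delta\|N$ elements. The diagonal multiplier of $A\delta'$ is bounded, and off $S$ it changes by $O(\|\delta\|^{1/2})$. The finite-rank terms change by $O(\|\delta\|)$. The same $S$ works along the segment from $w_*$ to $w_*+\delta$, so (7) can be integrated.

### B.2 Derivation of part (b)

If $\mu<1$, then $\operatorname{err}(\gamma)=o(1)$ forces $\|\gamma-\bar\gamma\|=o(1)$. After one step, two orbits $w,w'$ in $\mathcal R$ therefore stay within $o(1)$ of $w_*$ and satisfy $\langle w,w\rangle=\langle w',w'\rangle=p$.

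Their difference $\delta$ has $\langle w+w',\delta\rangle=0$, so $\dot\sigma=o(\|\delta\|)$ in (5). The argument for (7) now gives $\delta_{t+1}=\mathcal M\delta_t+\nu_t+o(\|\delta_t\|)$. Lemma 3 and Gronwall's inequality yield uniform exponential decay.

Apply the same estimate to consecutive iterates starting from $w_*$, which initially differ by $O(N^{-c})$. This orbit stays within $O(N^{-c})$ of $w_*$. Hence it lies in $\mathcal R$, and it converges to a fixed point. ∎

## Appendix C. Recovery of the mean-field statistics

From now on $\mu>1$. We condition on a base exploration satisfying Lemma 2.

Given an explored space $U$, a bounded vector $w$ and a tangent vector $\dot w$, write $w^0=P_Uw$ and $w^1=w-w^0$, and likewise for $\dot w$. Put $\sigma=\Theta\langle w^1,w^1\rangle$ and $\dot\sigma=2\Theta\langle w^1,\dot w^1\rangle$. A *full step* has three parts.

1. Compute $r=Aw^0$ and $\dot r=A\dot w^0$.
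2. Compute $Aw^1$ and $A\dot w^1$, making the queries of $Q^\top$ first. This gives $\gamma=Aw$, $w_+=\Phi(\gamma)$ and $\dot w_+=DF(w)\dot w$.
3. Record $f^{[\sigma]}(r)$, $\bar Y=D\bar\Phi(r,\sigma)[\dot r,\dot\sigma]$ and $1_S(\dot w_+-\bar Y)$, where $S=\{i:|\dot r_i|>M\|\dot w\|\}$.

Superscripts on $w_+$ and $\dot w_+$ refer to the new explored space $U_+$.

We call $w$ *admissible* if $\langle w,w\rangle=p+O(\epsilon)$, and $\dot w$ admissible if $\langle w,\dot w\rangle=O(\epsilon\|\dot w\|)$. Both relations hold exactly for $w_+,\dot w_+$ when $\operatorname{err}(\gamma)$ is small.

**Lemma 4.** *Suppose $\dim U\le NT^{-101}$. Given all earlier answers, the following hold except with probability $e^{-c\epsilon^2N}$.*

*(i) $\|P_U(\gamma-r)\|\le C/M$ and $\|\gamma-r\|\le C|\sigma|^{1/2}$. Also $\mathcal W_2(\operatorname{emp}(\gamma_k),\operatorname{emp}(r_k)*\mathcal N(0,\sigma_k))\le C/M$.*

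*(ii) With $n$ the normalizing factor in $\Phi(\gamma)$,*
$$\langle w_+^1,w_+^1\rangle=n^2\big(\langle\operatorname{Var}f(r+\xi)\rangle-\sigma\bar b^2\big)+O(|\sigma|/M).$$

*(iii) If $w$ is admissible, then $w_+^0=\Psi(w^0)+O(1/M)$.*

*(iv) If $w,\dot w$ are admissible and $\|w^0-w_*\|\le T^{-7}$, then*
$$\dot w_+^0=\mathcal M\dot w^0+\nu+O(T^{-3}\|\dot w\|),\qquad\big|\|\dot w_+\|_\omega-\lambda\|\dot w\|_\omega\big|\le C\|\dot w^0\|+CT^{-3}\|\dot w\|,$$
*where $\nu$ is a sparse term for $\dot w^0$.*

*Proof.* Normalize $\|\dot w\|=1$ if it is nonzero. The innovations of part 1 are orthogonal to $w^1,\dot w^1$ up to relative error $\epsilon$. Thus $Q^\top w^1$ and $Q^\top\dot w^1$ are combinations of new Gaussian vectors, up to relative error $C\epsilon$. By (3) and (4), their images under $a$ are nearly orthogonal to everything explored. It follows that
$$Aw^1=\xi+O(\sqrt\epsilon\|w^1\|),\qquad A\dot w^1=\dot\xi+O(\sqrt\epsilon\|\dot w^1\|).\tag{8}$$
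Here $\xi,\dot\xi$ are combinations of the Gaussian vectors $\Gamma$ behind the last innovations. Their covariance is $\Theta$ applied to the Gram matrix of $w^1,\dot w^1$. The factor $\sqrt\epsilon$ arises from taking square roots of covariance matrices.

Statement (i) follows from (8), (3) and concentration. The mean of the Wasserstein distance for $r+\xi$ is $O(N^{-c})$, as one sees by binning the entries of $r$.

Let $U'$ be spanned by the generators of $U_+$ that are determined before $\Gamma$. Then
$$U_+\subset\mathbb R^S\oplus1_{S^c}(U'+\operatorname{span}\Gamma),\qquad|S|\le CN/M^2 .$$
The vectors $\Gamma$ are nearly orthogonal to each other and to $U'+\mathbb R^S$. Let $y_i$ be a centred function of the $i$th entries of $\Gamma$, with sub-Gaussian norm at most $L$. Then (3) and Bernstein's inequality give
$$\|P_{U_+}y\|\le C\big(\|1_Sy\|+|\mathbb E\langle y,\Gamma\rangle|+L\epsilon\big).\tag{9}$$

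Apply (9) to $y=f(r+\xi)-f^{[\sigma]}(r)-\bar b\xi$. Here $L=C|\sigma|^{1/2}$ and $\mathbb E\langle y,\Gamma\rangle=0$, so $\|P_{U_+}y\|\le C|\sigma|^{1/2}/M$. The layers of $r$, $\gamma$ and $f^{[\sigma]}(r)$ belong to $U_+$. Hence $w_+^1=ny+O(|\sigma|^{1/2}/M)$. This proves (ii). Together with (i), it also proves (iii).

For (iv), let $Y$ be the derivative of $X$ in (6) when $(r,\xi)$ moves in the direction $(\dot r,\dot\xi)$. Along this motion $\mathbb EX=\bar\Phi$, and $\mathbb E\langle X,\Gamma\rangle=0$ by integration by parts. Therefore $\mathbb EY=\bar Y$ and $\mathbb E\langle Y,\Gamma\rangle=0$.

The empirical coefficients in $D\Phi$ concentrate around their counterparts in $Y$. By (8), it follows that $\|1_{S^c}(\dot w_+-Y)\|\le CM\sqrt\epsilon$. Applying (9) to $1_{S^c}(Y-\bar Y)$, with $L=CM$, gives
$$\dot w_+^0=\bar Y+1_S(\dot w_+-\bar Y)+O(1/M).$$
The vectors $1$, $r$, $\xi$ and $\dot\xi$ have norm $O(T^{-3})$ on $S$. The middle term therefore has norm at most $C\|1_S\dot r\|+O(T^{-3})$. By admissibility, $\bar Y=D\Psi(w^0)\dot w^0+O(\epsilon)$. Equation (7) now gives the first claim of (iv).

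Finally, $\sigma$ is bounded away from zero and $\dot\sigma=O(\|\dot w^0\|+\epsilon)$. Up to $O(\|\dot w^0\|+T^{-3})$, we may thus replace $\dot\xi$ by its part independent of $\xi$, and $\dot w_+$ by $f'(r+\xi)\dot\xi$. The squared layer norms are then $g'(q)\Theta\langle\dot w^1,\dot w^1\rangle$, to this accuracy in the norms. The definition of $\omega$ gives the second claim. ∎

We also need a *half step*. Here $\gamma$ and its tangent are obtained by querying $Q$ at arbitrary known vectors, with $\gamma$ bounded. Let $U$ be the space explored just before these queries. Put $r=P_U\gamma$ and $\sigma=\langle\gamma-r,\gamma-r\rangle$; both are known before the answer. We then record $f^{[\sigma]}(r)$. Statements (i) and (ii) hold by the same proof, with $S=\varnothing$.

A full or half step is *regular* if these conclusions hold. Regularity is determined by the answers received. The next lemma is deterministic on the event of Lemma 3.

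**Lemma 5.** *Consider regular full steps at times $t_1\le s\le t$, where $t-t_1\le2T$.*

*(a) Suppose that $\operatorname{err}(\gamma(s))\le3T^{-2}$ for $s<t$, and that $\|w^1(t_1)\|\ge\lambda^{t_1-t+5\ell}$. Then*
$$\|w^0(s)-w_*\|\le C/M\tag{10}$$
*for $t-\ell\le s\le t$. The assumption on $w^1(t_1)$ may be replaced by a regular half step at time $t_1-1$ with $|\sigma|^{1/2}\ge\lambda^{t_1-t+6\ell}$.*

*(b) If $w(t_1)$ is admissible and $w^0(t_1)=w_*$, then (10) holds throughout.*

*(c) Suppose that (10) holds on $[t',t]$. Then $\operatorname{err}(\gamma(t))\le C/M$, and $|\langle\gamma(t),\gamma(t-1)\rangle-\bar q|\le C/M$ if $t'<t$. If $w(t'),\dot w(t')$ are admissible, then*
$$\big|\|\dot w(t+1)\|_\omega-\lambda\|\dot w(t)\|_\omega\big|\le C\theta^{t-t'}\|\dot w^0(t')\|+CT^{-3}\max_{t'\le s\le t}\|\dot w(s)\|.\tag{11}$$

*Proof.* Under the assumption on $\operatorname{err}$, Lemma 4(ii) has two consequences:
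$$\langle w_+^1,w_+^1\rangle=g'(q)\sigma+O(|\sigma|^{3/2}+T^{-2}|\sigma|),\qquad\langle w_+^1,w_+^1\rangle=g(q)-g(q-\sigma)+o(1).\tag{12}$$
The first is a Taylor expansion. For the second, Lemma 4(i) and division of characteristic functions show that $\operatorname{emp}(r)$ approaches $\mathcal N(0,q-\sigma)$. Since $\sigma\le q+o(1)$, we may replace $\sigma$ by $\min(\sigma,q)$ in this formula. Together the two formulas give $\|w_+^1\|^2\ge c|\sigma|$, which handles the half step.

By the first formula,
$$\|w_+^1\|_\omega\ge\lambda\big(1-C\|w^1\|_\omega-CT^{-2}\big)\|w^1\|_\omega .$$
Until the norm reaches a small constant, it grows geometrically, so the product of the correction factors is bounded below. The constant is therefore reached by time $t-4\ell$.

By the second formula, $q-\sigma$ then follows the map $\Theta g$ up to $o(1)$. Lemma 2 gives a time before $t-3\ell$ at which $\sigma=q-\bar q+o(1)$. At that time, Lemma 4(i) shows that both $\langle r,r\rangle$ and $\langle r,\bar\gamma\rangle$ equal $\bar q+o(1)$. Hence $r=\bar\gamma+o(1)$ and $w_+^0=w_*+o(1)$.

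From then on, Lemma 4(iii) and (7) show that $\delta=w^0-w_*$ satisfies the recursion of Lemma 3, with $\|e\|\le C\|\delta\|^{3/2}+C/M$. By induction $\delta$ stays small and decays geometrically to the level $C/M$. This proves (a), and also (b).

The first assertions of (c) follow from Lemma 4(i). For (11), apply Lemma 3 to the first relation of Lemma 4(iv) and insert the result into the second. ∎

## Appendix D. The quadratic terms span many dimensions

Call an $N\times d$ matrix $B$ *well conditioned* if $\|Bu\|$ and $\|u\|_2$ agree within a fixed constant factor. Let $u\sim\mathcal N(0,I_d/d)$. Call $(\gamma,B)$ *curved* if
$$\mathbb E\operatorname{dist}\big(f''(\gamma)(Bu)^2,U\big)^2\ge N^{-20}$$
for every subspace $U$ of dimension at most $N/T$.

**Lemma 6.** *W.h.p. the following holds. If $\operatorname{err}(\gamma),\operatorname{err}(\gamma')\le1/T$, and both $B$ and $B'=A\,D\Phi(\gamma)B$ are well conditioned, then $(\gamma,B)$ or $(\gamma',B')$ is curved.*

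*Proof.* Let $\mathcal T$ be the set of well conditioned $B$ that fail to be curved for some $\gamma$ whose layer laws are within $1/T$ of $\mathcal N(0,q_k)$. This set does not depend on $Q$. We first show that, for each fixed $\eta>0$, it has a net of cardinality $e^{o(Nd)}$ at Frobenius scale $C\eta\sqrt{Nd}$.

Let $b_i$ be the rows of $B\in\mathcal T$. For symmetric $H$ we have $\mathbb E(u^\top Hu)^2\ge2\|H\|_F^2/d^2$. Hence all the matrices $f''(\gamma_i)b_ib_i^\top$ lie within $N^{-8}$ of one subspace of dimension at most $N/T$.

Only $o(N)$ indices have $|f''(\gamma_i)|<1/N$. Their positions and rows can be covered at cost $e^{o(Nd)}$. Rows of length less than one can be replaced by zero.

For the remaining rows put $v_i=b_i/\|b_i\|_2$. Project the matrices $v_iv_i^\top$ onto the subspace just found, and choose among the projections a basis of maximal volume. Every $v_iv_i^\top$ is then within $N^{-6}$ of a combination of the chosen matrices, with coefficients bounded by one.

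Round the chosen $v_i$ to precision $N^{-3}$. There are $\exp(CNd\log N/T)=e^{o(Nd)}$ possible outcomes. Each determines a space $\mathcal U$ of dimension at most $N$, with $\operatorname{dist}(v_iv_i^\top,\mathcal U)\le1/N$ for all remaining $i$.

For any unit vector $v$ with this property and a standard Gaussian vector $z\in\mathbb R^d$,
$$(z^\top v)^2\le1+\|P_{\mathcal U}(zz^\top-I)\|_F+N^{-1}\|zz^\top-I\|_F .$$
The right side has mean $O(\sqrt N)$. By Sudakov's inequality [23], these $v$ have an $\eta$-net of cardinality $\exp(C\sqrt N/\eta^2)=e^{o(d)}$. The row lengths cost only $(C/\eta)^N$. This gives the required net, which we may take inside $\mathcal T$.

The derivative $D\Phi(\gamma)$ is a bounded diagonal matrix $\Delta$ plus a bounded matrix of rank at most four. Summing over columns, we obtain
$$\sum_{j\le d}(B'_{\cdot j},A\Delta B_{\cdot j})\ge cd .$$
For fixed $B,B',\Delta$, the left side is $C\sqrt d$-Lipschitz in $Q$ for the Frobenius norm. By (A1), its mean is $o(d)$ on each connected component of the group. Concentration of Haar measure [24] bounds by $e^{-c'Nd}$ the probability that it exceeds $cd/2$, with $c'$ independent of $\eta$.

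Choose $\eta$ small. A union bound over the nets for $B,B'$ and a sup-norm net for $\Delta$ shows that $B$ and $B'$ cannot both lie in $\mathcal T$. ∎

## Appendix E. Extending a good orbit by one step

Let $U_0$ be the base explored space. As functions of the base exploration, choose $x_0$ with $P_{U_0}x_0=w_*$ and $\langle x_0,x_0\rangle=p$. Choose also a $d$-dimensional space $E$ orthogonal to $U_0$ and to both layers of $x_0$. The *initial disc* is $\{x_0+v:v\in E,\ \|v\|\le\rho\}$.

For a point $x$ of this disc, write $w(t)=F^t(x)$ and $J_{t,s}=DF^{t-s}(w(s))$. Step $t$ is *good with slack $\eta$* if the following hold.

* **(G1)** Both $\operatorname{err}(\gamma(t))$ and, for $t\ge1$, $|\langle\gamma(t),\gamma(t-1)\rangle-\bar q|$ are at most $T^{-2}+\eta$.
* **(G2)** For all nonzero $v\in E$, the ratio $\|J_{t+1,0}v\|_\omega/(\lambda\|J_{t,0}v\|_\omega)$ is within $T^{-1}+\eta$ of one.
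* **(G3)** For all unit coordinate vectors $\mathbf e$ and all $s\ge0$ with $0\le t-s<T$,
$$\|J_{t+1,s}\mathbf e\|_\omega\le(1+\eta)N^{C_0}\big(\lambda(1+T^{-1})\big)^{t+1-s}.$$

We choose $C_0$ so that (G3) is automatic for $t-s\le\log N+2$.

### E.1 Perturbation of good orbits

Suppose all steps before $t$ are good with slack $1/N$. For $s'\le s\le t$ and $v\in E$, splitting into intervals of length at most $T$ gives
$$\|J_{s,s'}\|\le N^{C(1+(s-s')/T)}\lambda^{s-s'},\qquad\|J_{s,0}v\|=e^{O(1+(s-s')/T)}\lambda^{s-s'}\|J_{s',0}v\|.\tag{13}$$

**Lemma 7.** *Under this assumption the following hold.*

*(a) Let $v,v'\in E$ and $\varrho_s=\|J_{s,0}v\|$, with $\varrho_t\le4\rho$. Then, for $s\le t$,*
$$\|F^s(x+v)-w(s)-J_{s,0}v\|\le N^C\varrho_s^2,\qquad\|DF^s(x+v)v'-J_{s,0}v'\|\le N^C\varrho_s\|J_{s,0}v'\|.$$
*Replacing $x$ by $x+v$ increases the slack of step $s<t$ by at most $N^C\varrho_s$.*

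*(b) Let $t\ge T$ and $\beta_s=\rho\lambda^{s-t}$. A pseudo-orbit on $[t-T,t+1]$ whose initial error and errors at times $s$ are $O(\beta_s)$ stays within $N^C\beta_s$ of $w(s)$. A unit tangent vector started at time $s_0$ and propagated along it with errors $O(\rho\lambda^{s-s_0})$ stays within $N^C\rho\lambda^{s-s_0}$ of its true evolution.*

*Proof.* Use induction, Duhamel's formula and $\|D^2F\|\le C\sqrt N$. By (13), the first remainder in (a) is at most
$$C\sqrt N\sum_{s'<s}\|J_{s,s'+1}\|\varrho_{s'}^2\le N^C\varrho_s^2\sum_{j\ge1}\lambda^{-j/2}.$$
For the second, replace one factor $\varrho_{s'}$ by $\|J_{s',0}v'\|$.

The same expansion shows that, for $s-s'\le T$, the matrix $J_{s,s'}$ changes by at most $N^C\varrho_s\lambda^{s-s'}$. This gives the assertion on slack.

In (b), each sum has at most $T+2$ terms, each bounded as stated by (13). All the inductions close because $N^C\rho\to0$. ∎

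### E.2 Removing the dependence on the past

A *grid* vector or matrix has entries in $e^{-T^2}\mathbb Z\cap[-N,N]$. A *chart* is a grid pair $(\hat w,\hat B)\in\mathbb R^N\times\mathbb R^{N\times d}$.

A *test* of a chart is an exploration with $T+1$ steps. We label them $t-T,\dots,t$, although nothing depends on $t$. A test is specified by three items.

* A bounded starting point $\hat w+\hat Bu$, with $u$ on the grid.
* A tangent vector. This is either $\hat Bu'$ started at $s_0=t-T$, with $u'$ on the grid, or a unit coordinate vector started at any $s_0$. The tangent is zero before $s_0$.
* A list of signed coordinate vectors, a switching time and a switching type.

Before the switch, the test computes $Aw$ and $A\dot w$ directly, making the queries of $Q^\top$ first. To each query it adds the next listed unit coordinate vector of that layer. This vector is multiplied by $\beta_s$ for the orbit, and by $\rho\lambda^{s-s_0}$ for a tangent that has started.

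The switch occurs either just after $w(s)$ has been perturbed, or by treating the computation of $\gamma(s)$ as a half step. Afterwards the test makes unperturbed full steps. It *passes* if its half step, if any, and all its full steps are regular. The perturbations are a device of the proof and do not occur in (1).

**Lemma 8.** *W.h.p., every chart admits an extension of the base exploration, with explored space $V$ of dimension at most $NT^{-102}$, from which all its tests pass. Moreover, for every point of the initial disc, all steps before $2T$ are good with slack zero.*

*Proof.* There are at most $\exp(CNdT^2)$ charts, each with at most $\exp(CdT^2)$ tests. As long as the dimension bound of Lemma 4 holds, a test fails with conditional probability at most $\exp(-NT^{-101})$.

For a given chart, run a failing test whenever one exists, and keep its answers. Suppose this continues for $k=dT^{104}$ rounds. Then some fixed sequence of $k$ tests fails consecutively. The explored dimension is $O(kT)\le NT^{-102}$, so Lemma 4 applies throughout. Summed over all charts and sequences, the probability is at most
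$$\exp\big(CNdT^2+k(CdT^2-NT^{-101})\big)\longrightarrow0 .$$
This proves the first assertion.

For the second, run $2T$ unperturbed full steps from the base exploration. Take the starting points in a grid of the initial disc. Take as tangents the vectors of a grid of the unit sphere of $E$, or coordinate vectors started at any time. There are $\exp(CdT^2)$ such runs, so w.h.p. all their steps are regular.

Lemma 5(b,c) gives (G1). Inductively, (11) gives (G2) with $t'=0$, since $\dot w^0(0)=0$. It gives (G3) with $t'=t-\lceil\log N\rceil$. These bounds have room to spare. Rounding errors are at most $N^CC^Te^{-T^2}$, so the bounds extend to the whole disc and to all of $E$. ∎

### E.3 The renewal step

From here on, $Q$ is fixed in the events of Lemmas 2, 3, 6 and 8. Put $m=\ell^2$.

**Lemma 9.** *Let $t\ge T$, and let all steps of $x$ before $t$ be good with slack $1/N$. Let $V$ be the space that Lemma 8 assigns to a chart $(\hat w,\hat B)$. Assume:*

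*(a) $w(t-T)$ is within $\rho\lambda^{-T}$ of some $\hat w+\hat Bu$, and every unit vector of $J_{t-T,0}E$ is within $\rho$ of some $\hat Bu'$, with $u,u'$ on the grid;*

*(b) among the vectors $w(s),\gamma(s)$ with $t-T\le s\le t-T/5$, there are $m$ whose projections onto $V^\perp$ have least singular value at least $\rho^{5m}$.*

*Then step $t$ is good with slack zero.*

*Proof.* Fix a tangent vector occurring in (G2) or (G3), and consider tests that approximate it and the orbit. We first construct the perturbations, without switching.

List the layers of $w(s),\dot w(s),\gamma(s),\dot\gamma(s)$, for $t-T\le s<t$, in the order in which the test explores them. Omit the tangent before it starts. Project each listed vector onto $V^\perp$ and divide it by its perturbation size. This gives a matrix $\mathsf X$ with $n_0\le8T$ columns. The *pivot* of a column is its distance from the span of the preceding ones.

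Let $V^*$ be spanned by $V$ and the layers of the true vectors $w(s),\gamma(s)$ in this time interval. The perturbation of a column can be any signed member of an orthonormal basis of its layer. This basis consists of the coordinate vectors or of their images under $Q$. All the spaces involved have dimension $o(N)$. We can therefore choose the perturbations successively so that each column has distance at least $1/2$ from the span of $V^*$ and the preceding columns.

By Lemma 7(b), the orbit columns are within $N^C$ of their true counterparts, which lie in $V^*$. By the same lemma and (13), the tangent columns have norm at most $\lambda^{2\ell}$.

Let $\mathsf G_1$ and $\mathsf G_2$ be the Gram matrices of $P_{V^*}\mathsf X$ and $P_{V^*}^\perp\mathsf X$. Then
$$\det\mathsf G_2\ge4^{-n_0},\qquad\|\mathsf G_2\|\le n_0\lambda^{4\ell}.$$
At the times in (b) we have $\beta_s\le\lambda^{-T/5}$. Hence $\mathsf G_1$ has $m$ eigenvalues of size at least $\lambda^{T/3}$. Consequently
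$$\det(\mathsf G_1+\mathsf G_2)\ge\det\mathsf G_2\,\big(\lambda^{T/3}/\|\mathsf G_2\|\big)^m\ge4^{-n_0}\lambda^{mT/4}.$$
This determinant is the product of the squared pivots, so some pivot exceeds $\lambda^{m/70}$. That is larger than the norm of any tangent column. It therefore belongs to a layer of some $w(s)$ or $\gamma(s)$.

Switch at this point. The unexplored part of that vector has norm at least $\beta_s\lambda^{m/70}\ge\lambda^{s-t+7\ell}$. The resulting test passes, because *all* tests of the chart pass from $V$. By (G1) and Lemma 7(b), its fields have $\operatorname{err}\le3T^{-2}$ before time $t$. Thus Lemma 5(a,c) applies.

Take $t'=t-\lceil\log N\rceil$ in (11). We may assume that the tangent starts before $t'$, since otherwise (G3) is automatic. Lemma 7(b) transfers the conclusions to the true orbit. We obtain (G1) and, for a tangent of unit norm at time $s_0$,
$$\big|\|\dot w(t+1)\|_\omega-\lambda\|\dot w(t)\|_\omega\big|\le CT^{-3}\max_{t'\le s\le t}\|\dot w(s)\|+N^C\rho\lambda^{t-s_0}.$$
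For a tangent from $E$, the right side is $O(T^{-3}\|\dot w(t)\|)$ by (13). This proves (G2). For a coordinate vector, the earlier bounds (G3) give the next one, because $(1+1/N)(1+CT^{-3})\le1+1/T$. ∎

## Appendix F. Derivation of part (a)

### F.1 A random tree of orbits

Put $\tau_j=jK$. We construct points $x_j$ of the initial disc, starting from $x_0$. Probabilities now refer to this construction only.

Call $x_j$ *alive* if all its predecessors are alive and its steps in $[\tau_j,\tau_{j+1})$ are good with slack zero. If $x_{j-1}$ is alive, draw $u_j$ from $\mathcal N(0,I_d/d)$ conditioned on $\|u_j\|_2\le2$. Define $x_j=x_{j-1}+v_j$, with $v_j\in E$, by
$$DF^{\tau_j}(x_{j-1})v_j=\rho\,\mathcal E_ju_j ,$$
where $\mathcal E_j$ is an orthonormal basis of $DF^{\tau_j}(x_{j-1})E$. The construction stops at a point that is not alive.

By (G2), the effects of $v_j,v_{j+1},\dots$ at a fixed earlier time decrease geometrically. Lemma 7(a) therefore gives, by induction:

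* all steps of $x_j$ before $\tau_j$ are good with slack $N^C\rho\le1/N$;
* for $i<j$, the orbits of $x_i$ and $x_j$ differ by at most $\lambda^{-K}$ up to time $\tau_i$;
* for $i<j$, $\|DF^{\tau_{i+1}}(x_i)(x_j-x_i)\|\le4\rho$.

### F.2 Leaving a given subspace

Let $x_{j-1}$ be alive. Let $U$ be a sum of subspaces of the two layers, chosen before $u_j$, with $\dim U\le N/(3T)$. We claim that, with probability at least $c$, one of the four vectors
$$\gamma(\tau_j-2),\quad w(\tau_j-1),\quad\gamma(\tau_j-1),\quad w(\tau_j)\tag{14}$$
of the orbit of $x_j$ has distance at least $\rho^3$ from $U$.

At the times $\tau_j-2$ and $\tau_j-1$, Lemma 7 gives $\gamma=\gamma^\circ+\rho Bu_j+O(N^C\rho^2)$. Here $\gamma^\circ$ belongs to the orbit of $x_{j-1}$, and $B$ is well conditioned by (G2). By Lemma 6, the pair $(\gamma^\circ,B)$ is curved at one of the two times. Consider that time.

Suppose that all vectors in (14) are within $\rho^3$ of $U$. Then $\gamma$ and $f(\gamma)$ are within $C\rho^3$ of $U$. By Taylor's formula, $f''(\gamma^\circ)(Bu_j)^2$ is then within $N^C\rho$ of the fixed space
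$$U+f'(\gamma^\circ)U+\operatorname{span}\{f(\gamma^\circ)-f'(\gamma^\circ)\gamma^\circ\}.$$
The squared distance from this space is a polynomial of degree four in $u_j$, with Gaussian mean at least $N^{-20}$. Gaussian hypercontractivity and the Paley–Zygmund inequality show that it exceeds $N^{-21}$ with probability at least $c$. The conditioning on $\|u_j\|_2\le2$ changes this probability by $O(e^{-cd})$. The claim follows.

### F.3 Survival

Let $\pi_j$ be the probability that $x_j$ is alive. By Lemma 8, $\pi_j=1$ when $\tau_{j+1}\le2T$. For larger $j$, put $R=\lfloor\ell^3/3\rfloor$ and $i=j-R$. Fix $t\in[\tau_j,\tau_{j+1})$, and condition on the construction up to an alive $x_i$.

Round $F^{t-T}(x_i)$ and an orthonormal basis of $DF^{t-T}(x_i)E$ to obtain a chart, with associated space $V$. We have $\tau_{i+1}-(t-T)\ge2T/3$. Lemma 7(a) therefore shows that this chart approximates every descendant $x_j$ at time $t-T$. The position error is $N^C\lambda^{-4T/3}$, and the relative tangent error is $N^C\lambda^{-2T/3}$. So condition (a) of Lemma 9 holds.

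Consider the levels $i+1,\dots,i+\lfloor R/3\rfloor$. Their times in (14) lie in $[t-T,t-T/5]$. At each level apply F.2, with $U$ spanned by $V$ and the layers of the vectors (14) from the preceding levels in this range. Count a success if the distance is at least $\rho^3$, or if the construction has already stopped. The probability of fewer than $m$ successes is at most $e^{-cR}$.

Suppose there are $m$ successes and $x_{j-1}$ is alive. We then have $m$ bounded vectors whose successive pivots modulo $V$ are at least $\rho^3$. Their least singular value modulo $V$ is at least $\rho^{3m}(C\sqrt m)^{-m}\ge\rho^{4m}$. Passing to the orbit of $x_j$ changes these vectors by $O(\lambda^{-K})$, which is much smaller than $\rho^{5m}$. So condition (b) of Lemma 9 holds. Hence $t$ cannot be the first step in $[\tau_j,\tau_{j+1})$ that fails to be good for $x_j$.

Summing over $t$ gives
$$\pi_{j-1}-\pi_j\le\varpi\,\pi_{j-R},\qquad\varpi=Ke^{-cR}.$$
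Since $(1-2\varpi)^{-R}\le2$, induction yields $\pi_j\ge(1-2\varpi)\pi_{j-1}$. In particular $\pi_j\ge2^{-j}$ for every $j$.

### F.4 Entropy and Lyapunov exponents

If $x_k$ is alive, then for $1\le j\le k$,
$$F^{\tau_j}(x_k)=F^{\tau_j}(x_{j-1})+\rho\,\mathcal E_ju_j+O(N^C\rho^2).$$
Suppose the orbit of $x_k$ stays within $\rho^2$ of a prescribed orbit up to time $\tau_k$. Then each $u_j$ lies in a ball of radius $N^C\rho$ determined by the earlier choices. Such a ball has probability at most $e^{-2d}$.

The alive points at level $k$ therefore contain a $(\tau_k+1,\rho^2)$-separated set of cardinality at least $2^{-k}e^{2dk}\ge e^{dk}$. Average the uniform measures on these sets along their orbits, and let $k\to\infty$. Misiurewicz's proof of the variational principle [25, Theorem 8.6] shows that some limit is an invariant measure whose entropy is at least the growth rate of the cardinalities. Its entropy is thus at least $d/K\ge n_*$.

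Define $\mathcal K$ as the set of points all of whose forward images $w$ satisfy
$$\operatorname{err}(Aw)\le2T^{-2},\qquad|\langle AF(w),Aw\rangle-\bar q|\le2T^{-2},$$
and, for every $t\ge0$,
$$e^{-C(1+t/T)}\lambda^t\le\mathsf s_d(DF^t(w))\le\mathsf s_1(DF^t(w))\le N^{C(1+t/T)}\lambda^t .\tag{15}$$
This set is compact, forward invariant and contained in $\mathcal R$.

By (G1) and (13), any finite collection of these closed conditions holds along an alive orbit at all but a bounded number of the times up to $\tau_k$. The limiting measure is therefore supported on $\mathcal K$. It follows that $h_{\rm top}(F|_{\mathcal K})\ge n_*$.

The upper bound $CN$ holds for every $C$-Lipschitz self-map of a compact subset of $\mathbb R^N$. Finally, (15) gives the stated Lyapunov exponents, since $d\ge n_*$ and $C\log N/T\le1/\log N$. ∎
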